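# POISSONIZATION INEQUALITIES WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

The Poissonization inequality of Le Cam (1970) bounds the expected norm of a sum of independent centered random elements by a constant times that of the Poissonized sum. Klaassen and Wellner (1992) use it in their study of the Kac empirical process and the bootstrap. It asks nothing of the index class, but it does ask that the sample points be independent. In this paper we replace independence by inequalities which involve only real random variables.

Let $N$ be a Poisson process with finite intensity measure $\lambda$. Let $\eta$ be any point process with $Ee^{\eta(f)}\le Ee^{N(f)}$ for all bounded $f$ of constant sign. We prove that
$$E\,\Phi(\eta-\lambda)\le E\,\Phi\big(C(N-\lambda)\big)\qquad\text{for every convex }\Phi,$$
where $C$ is a universal constant. This covers determinantal processes with Hermitian kernels and negatively associated sampling designs.

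The method also compares dependent variables directly with independent ones. Let $X\in R^n$ be integrable and negatively orthant dependent, and let $X^*$ have independent coordinates with the same marginals. Then
$$E\,\Phi(X-EX)\le E\,\Phi\big(C(X^*-EX^*)\big)\qquad\text{for every convex }\Phi .$$

Three points deserve mention. (i) The classical comparison theorems for negative dependence treat convex functions of a real sum, or supermodular functions, and so do not reach general norms. (ii) There is a Gaussian theorem of the same form (van Handel (2025)), but its literal Poisson analogue is false: we show that our first inequality fails for random measures with half-integer values. (iii) The proof is self-contained. It builds on ideas of Liu and Zadik (2026) and Park and Pham (2024), as explained at the end of section 2.

As applications we obtain a tail comparison in arbitrary normed spaces and a matrix Bernstein inequality, both under negative orthant dependence. We also prove tightness of empirical and bootstrap processes over countable Donsker classes under sub-Poisson sampling.

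## 1. Dependent samples and Poisson processes

The letters $C$ and $c$ denote universal positive constants, which may change from line to line. For integrable random vectors $U,U'$ in $R^d$, write $U\prec U'$ if $E\Phi(U)\le E\Phi(U')$ for all convex $\Phi:R^d\to R$. By monotone convergence it is enough to test maxima of finitely many affine functions. Hence $\prec$ is preserved by $L_1$ limits, as well as by linear maps.

Let $\lambda$ be a finite measure on $(A,\mathbf A)$, and let $N$ be a Poisson process with intensity $\lambda$. A *point process* $\eta$ is a random finite integer-valued measure, and $\eta(f)\equiv\int f\,d\eta$. For random signed measures, $\mu\prec\mu'$ means
$$(\mu(f_1),\ldots,\mu(f_d))\prec(\mu'(f_1),\ldots,\mu'(f_d))$$
for all $d$ and all $f_1,\ldots,f_d\in L_1(\lambda)$. It implies $E\|\mu\|_{\mathcal F}\le E\|\mu'\|_{\mathcal F}$ for every countable $\mathcal F\subset L_1(\lambda)$, where $\|\mu\|_{\mathcal F}\equiv\sup_{f\in\mathcal F}|\mu(f)|$.

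**Definition 1.** A point process $\eta$ is *sub-Poisson with intensity $\lambda$* if
$$Ee^{\eta(f)}\le\exp\lambda(e^f-1)\tag{1}$$
for all bounded measurable $f$ with $f\ge0$ or $f\le0$.

A sample of independent points is sub-Poisson, since $1+x\le e^x$. So is a random subset of a finite population whose inclusion indicators are negatively dependent (definition 2 below). For a determinantal process with Hermitian trace class kernel $\mathcal K$, the left side of (1) is $\det(I\pm|g|^{1/2}\mathcal K|g|^{1/2})$ with $g=e^f-1$. Applying $1+x\le e^x$ to the eigenvalues gives (1).

Write $(x)_k=x(x-1)\cdots(x-k+1)$.

**Theorem 1.** Let $\eta$ be a point process and $K\ge1$. Suppose that
$$E\prod_j(\eta(B_j))_{k_j}\le\prod_j(K\lambda(B_j))^{k_j}\tag{2}$$
for all finite families of disjoint sets $B_j\in\mathbf A$ and integers $k_j\ge1$, and that
$$\log E\exp\{(\eta(f)-E\eta(f))/K\}\le\lambda(f^2)\quad\text{whenever }|f|\le1.\tag{3}$$
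Then $\eta-E\eta\prec CK(N-\lambda)$. In particular, every sub-Poisson process with intensity $\lambda$ satisfies $\eta-\lambda\prec C(N-\lambda)$.

The companion result has an independent sample as its majorant.

**Theorem 2.** Let $X_1,\ldots,X_n$ be random elements of $A$, let $Y_1,\ldots,Y_n$ be independent with laws $P_1,\ldots,P_n$, and let $K\ge1$. Suppose that
$$\text{the law of }(X_i)_{i\in I}\text{ is at most }K^{|I|}\textstyle\prod_{i\in I}P_i\ \text{ for every }I\subset\{1,\ldots,n\},\tag{4}$$
and that, whenever $|f_i|\le 1$ for all $i$,
$$\log E\exp\Big\{\sum_i(f_i(X_i)-Ef_i(X_i))/K\Big\}\le\sum_iP_i(f_i^2).\tag{5}$$
Then, for every $d$ and all $P_i$-integrable $h_i:A\to R^d$,
$$\sum_i(h_i(X_i)-Eh_i(X_i))\ \prec\ CK\sum_i(h_i(Y_i)-Eh_i(Y_i)).$$

The Bernstein conditions (3) and (5) are necessary up to the value of $K$, as one sees by taking $\Phi$ exponential.

Both theorems follow from one finite statement. Let $D$ be a finite set partitioned into *blocks* $D_1,\ldots,D_n$, and let $p\in(0,1]^D$ sum to one on each block. Choose one point from each block, independently and according to $p$. Let $\xi\in\{0,1\}^D$ be the indicator of the chosen set, so that $E\xi=p$. A *transversal* is a set meeting each block at most once. A random vector is *simple* if it takes finitely many values.

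**Proposition 1.** Let $V$ be a simple random vector in $R^D$ which sums to zero on each block. Let $S$ be a random transversal on the same probability space, and let $K\ge1$. Suppose that
$$\log E\exp(\langle\theta,V\rangle/K)\le\sum_ap_a\theta_a^2\quad\text{for }\theta\in[-1,1]^D,\tag{6}$$
$$Pr(T\subset S)\le\prod_{a\in T}Kp_a\quad\text{for }T\subset D,\tag{7}$$
$$-Kp_a\le V_a\le Kp_a+2Pr(a\in S\,|\,V)\quad\text{for }a\in D.\tag{8}$$
Then $V\prec CK(\xi-p)$.

We prove this in section 2.

**Proof of theorem 2.** By (4), the law of $X_i$ is at most $KP_i$. By $L_1$ approximation we may therefore assume that $h_i$ is constant on the cells of a finite partition of $A$. Let $D_i$ list the cells of positive $P_i$-measure, and let $p$ give their measures. Let $S$ contain, for each $i$, the cell of $X_i$, and put $V=1_S-E1_S$. Then (5) gives (6), while (4) gives (7) and (8). The assertion is a linear image of the conclusion of proposition 1. □

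**Proof of theorem 1.** Since $E\eta\le K\lambda$, we may likewise assume that $A$ is finite, with masses $\lambda_a>0$. By martingale convergence it suffices to treat $\zeta=E(\eta|\mathcal G)$, where $\mathcal G$ is a finite sub-$\sigma$-field of $\sigma(\eta)$.

For $n\ge2\lambda(A)$ let $D_i=\{i\}\times(A\cup\{o\})$, where $o$ is a new point. Put
$$p_{ia}=\frac{\lambda_a}n,\qquad p_{io}=1-\frac{\lambda(A)}n,\qquad V_{ia}=\frac{\zeta_a-E\zeta_a}n,\qquad V_{io}=-\sum_{a\in A}V_{ia}.$$
Given $\theta\in[-1,1]^D$, let $\bar\theta$ be its average over $i$, and set $f(a)=(\bar\theta_a-\bar\theta_o)/2$. Then $\langle\theta,V\rangle=2(\zeta(f)-E\zeta(f))$, $|f|\le1$, and $\lambda(f^2)\le\sum p\,\theta^2$. By (3) and Jensen's inequality, (6) holds with $2K$.

If $\eta(A)\le n$, form $S$ by assigning the points of $\eta$ to distinct blocks uniformly at random. Otherwise let $S=\emptyset$. Suppose that a transversal $T$ has $k$ elements, of which $k_a$ have second coordinate $a\in A$ and none has second coordinate $o$. Since $(n)_k\ge(n/e)^k$,
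$$Pr(T\subset S)\le\frac{E\prod_a(\eta_a)_{k_a}}{(n)_k}\le\prod_a\Big(\frac{eK\lambda_a}n\Big)^{k_a}.$$
Thus (7) holds with $eK$. Since $\mathcal G$ is finite, for large $n$ we have $|V_{io}|\le p_{io}$ and
$$Pr((i,a)\in S\,|\,\mathcal G)=n^{-1}E(\eta_a1_{[\eta(A)\le n]}\,|\,\mathcal G)\ge\zeta_a/(2n).$$
This gives (8).

Apply proposition 1 with $eK$ and sum over $i$. The vector $(\sum_i\xi_{ia})_{a\in A}$ converges in law to $N$ as $n\to\infty$, with bounded second moments. Hence $\zeta-E\zeta\prec CK(N-\lambda)$.

It remains to check (2) and (3) for a sub-Poisson process. Differentiating (1) at $f=0$ from both sides gives $E\eta=\lambda$. Writing $f=f^+-f^-$, and using Cauchy-Schwarz and $e^x-1-x\le x^2$ for $|x|\le1$, we obtain (3) for every $K\ge2$.

For *integers* $x\ge0$ and all $z>0$, the binomial theorem gives $(x)_k\le k!\,z^{-k}(1+z)^x$. By (1), the left side of (2) is then at most $\prod_jk_j!\,z_j^{-k_j}e^{z_j\lambda(B_j)}$. The choice $z_j=k_j/\lambda(B_j)$ yields (2) with $K=e$. (If $\lambda(B_j)=0$ there is nothing to prove.) □

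The use of integer values in the last step cannot be avoided.

**Proposition 2.** For every $b>0$ there is a random measure $\zeta$ on a finite set, with values in $\{0,\frac12,1,\ldots\}$ and mean $\lambda$, which satisfies (1) for all real $f$ but does not satisfy $\zeta-\lambda\prec b(N-\lambda)$.

**Proof.** Let $n\ge2$. Label the edges of the complete graph on $n$ vertices independently and uniformly from $\{1,\ldots,n^2\}$. Let $X_i$ be the list of labels at vertex $i$, and put $\zeta=\frac12\sum_i\delta_{(i,X_i)}$.

Finner's (1992) inequality states that $E\prod\varphi_i\le\prod(E\varphi_i^2)^{1/2}$ for nonnegative functions $\varphi_i$ of independent variables, provided each variable enters at most two of them. Thus
$$Ee^{\zeta(f)}\le\prod_i\big(Ee^{f(i,X_i)}\big)^{1/2}\le\exp\lambda(e^f-1).$$

Let $\mathcal F$ consist of the indicators of the possible supports of $\zeta$. Then $\max_{\mathcal F}(\zeta-\lambda)(f)\ge n/4$. On the other hand, two independent points with law proportional to $\lambda$ lie in a common support with probability at most $n^{-2}$. Also $\max_{\mathcal F}N(f)$ is at most one plus the number of such pairs in $N$. Hence $E\max_{\mathcal F}(N-\lambda)(f)\le2$. Take $n>8b$. □

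The point process $2\zeta$ satisfies (3) with $K=2$ and intensity $2\lambda$, and the same computation applies to it. So (2) cannot be dropped from theorem 1.

**Remarks:** For independent points Le Cam's argument gives the constant $e/(e-1)$; see lemma 1 of Klaassen and Wellner (1992). Our constant is much larger, and we have not tried to optimize it. Błaszczyszyn and Yogeshwaran (2014) compare point processes with the Poisson process through moment measures and void probabilities, and our terminology follows theirs. They and Last and Szekli (2019) obtain comparisons for directionally convex functions, a class which does not contain general norms. Van Handel (2025), using an idea of Liu (2025), showed that every subgaussian vector is dominated in convex order by a constant multiple of a standard Gaussian vector. Proposition 2 shows that Laplace transforms alone do not give such a result for Poisson vectors.

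## 2. The comparison on a finite set

For simple random vectors $u$ and $Y$, let $\kappa(u,Y)$ be the maximum of $E\langle u,Y\rangle$ over all couplings. By linear programming duality,
$$\kappa(u,Y)=\min_m\Big\{E\max_v(m_v+\langle v,Y\rangle)-Em_u\Big\},\tag{1}$$
where $v$ runs over the values of $u$ and the $m_v$ are real numbers.

We write $I(U;U')$ for mutual information. The variational formula for relative entropy gives
$$E\,G(U,U')\le I(U;U')\tag{2}$$
for every bounded $G$ such that $e^G$ has integral at most one under the product of the two marginal laws.

Our aim is to bound $E\langle u,V\rangle$ by a multiple of $\kappa(u,\xi-p)$. Lemmas 1 and 2 split $u$ into a part controlled by (1.6) and a remainder which is small in $L_1(p)$. Lemmas 3 and 4 control the remainder by (1.7).

**Lemma 1.** Let $u$ be simple in $R^n$. Let $Z$ be independent of $u$ with iid standard Cauchy coordinates, and let $\epsilon$ have iid Rademacher coordinates. Then
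$$\int_0^\infty I(u;u+tZ)\,dt\le2\pi\,\kappa(u,\epsilon).$$

**Proof.** Put $\Theta_i=2\arctan Z_i$ and $R(t)=\sum_iE\,Var(\Theta_i\,|\,u+tZ)$. We first show that
$$\int_0^\infty R(t)\,dt\le4\pi\,\kappa(u,\epsilon).\tag{a}$$
Let $\rho$ be a convex function with $\rho'=2\arctan$. Given numbers $m_v$, define
$$G_v(t)=m_v+t\sum_i\{\rho(Z_i)-\rho(Z_i^v)\},\qquad Z^v=Z+\frac{u-v}t,$$
and $G=\max_vG_v$. Since $0\le\rho''\le2$,
$$G_v'(t)=\sum_i\{\rho(Z_i)-\rho(Z_i^v)-\rho'(Z_i^v)(Z_i-Z_i^v)\}\ge\frac14\sum_i(\Theta_i-\rho'(Z_i^v))^2.$$

Let $\hat v$ be the first maximizer of $G_v(t)$ in a fixed ordering. Both $\hat v$ and $Z^{\hat v}$ are functions of $u+tZ$, so $EG'_{\hat v}(t)\ge R(t)/4$. The function $G$ is locally Lipschitz, with $G'=G'_{\hat v}$ almost everywhere. Moreover $G\ge G_u=m_u$, and $G(\infty)=\max_v(m_v+\langle v-u,\Theta\rangle)$. Therefore
$$\frac14\int_0^\infty R(t)\,dt\le E\max_v(m_v+\langle v,\Theta\rangle)-Em_u .$$
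The $\Theta_i$ are independent, centered and bounded by $\pi$, so $\Theta\prec\pi\epsilon$. Now (1) gives (a).

Next let $Y_i=u_i+t_iZ_i$ and $J(t_1,\ldots,t_n)=I(u;Y)$. Write $w_v=Pr(u=v)$, let $q_v$ be the density of $Y$ given $u=v$, and put $q=\sum_vw_vq_v$. Then
$$J=\int\Big\{\sum_vw_vq_v\log q_v-q\log q\Big\}\,dy.$$
Each $q_v$ is harmonic in $(y_i,t_i)$, and a positive harmonic function $h$ satisfies $\Delta(h\log h)=|\nabla h|^2/h$. In these two variables,
$$\nabla\log q_u(Y)=-(\sin\Theta_i,\cos\Theta_i)/t_i.$$
The Laplacian of the integrand is thus $q\,t_i^{-2}$ times the sum of the conditional variances of $\sin\Theta_i$ and $\cos\Theta_i$ given $Y=y$.

Locally uniformly in $(t_1,\ldots,t_n)$, the ratios $q_v/q$ are bounded away from $0$ and $\infty$, and the first two derivatives of $q_v$ are $O(q_v)$. So we may differentiate under the integral, and the second derivative in $y_i$ integrates to zero. Since $\theta\mapsto(\sin\theta,\cos\theta)$ is 1-Lipschitz,
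$$0\le\partial_i^2J\le t_i^{-2}E\,Var(\Theta_i\,|\,Y).\tag{b}$$

As $J$ is bounded and convex in $t_i$, we have $\partial_iJ\uparrow0$ when $t_i\to\infty$. Integrate (b) over $t_i=s\in(t,\infty)$, keeping the other scales equal to $t$. Raising those scales to $s$ amounts to adding independent Cauchy noise, which can only increase $E\,Var(\Theta_i|Y)$. Summing over $i$, we find that $I(t)\equiv J(t,\ldots,t)$ satisfies
$$0\le-I'(t)\le\int_t^\infty R(s)s^{-2}\,ds.$$
Finally $I(\infty)=0$, because $q_v/q\to1$ uniformly. Hence
$$\int_0^\infty I(t)\,dt=-\int_0^\infty tI'(t)\,dt\le\frac12\int_0^\infty R(s)\,ds,$$
and (a) completes the proof. □

**Lemma 2.** Let $u$ be simple in $R^D$, and let $\gamma>\kappa(u,\xi-p)$. There are functions $g$ and $r$ of $u$ such that $u-g-r$ is constant on each block,
$$E\langle|r|,p\rangle\le C\gamma,\qquad\text{and}\qquad\kappa(\pm g,V)\le CK\gamma$$
for every $K\ge1$ and every simple $V$ satisfying (1.6).

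**Proof.** Let $B=\bigcup_iD_i\times D_i$. For $b=(a,a')\in B$ put $q_b=p_ap_{a'}$ and $\tilde u_b=u_a-u_{a'}$. Choose $\beta_i\in D_i\times D_i$ according to $q$, independently of each other and of $u$.

Conditionally on $\beta$, couple $u$ with a Rademacher vector $\epsilon$ so as to maximize the expectation of $\sum_i\epsilon_i\tilde u_{\beta_i}$. Select the first or second member of $\beta_i$ according as $\epsilon_i=1$ or $-1$. Since $\epsilon$ is independent of $\beta$, this produces a copy of $\xi$. Since $u$ is independent of $\beta$,
$$E\langle u,\xi-p\rangle=\tfrac12E\sum_i\epsilon_i\tilde u_{\beta_i}.$$
Define $Y_t=(\beta,(\tilde u_{\beta_i}+tZ_i)_{i\le n})$ and $I(t)=I(u;Y_t)$. The function $I$ is nonincreasing, and lemma 1, applied conditionally on $\beta$, yields
$$\int_0^\infty I(t)\,dt\le4\pi\gamma.\tag{a}$$

Given $(u,Y_t)$, draw $u'$ from the posterior law of $u$ given $Y_t$. We claim that
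$$E\sum_bq_b\Big(1\wedge\frac{(\tilde u_b-\tilde u_b')^2}{t^2}\Big)\le CI(t).\tag{b}$$
Let $Q_v$ be the density of $Y_t$ given $u=v$, and let $\alpha(v,v')=\int\sqrt{Q_vQ_{v'}}$. Apply (2) to the pair $(u',(u,Y_t))$ with
$$G=\tfrac12\log\{Q_{u'}(Y_t)/Q_u(Y_t)\}-\log\alpha(u,u').$$
The first term has mean zero by symmetry, and $I(u';(u,Y_t))=I(t)$. Thus $-E\log\alpha(u,u')\le I(t)$. The affinity of two standard Cauchy laws at distance $x$ is at most $1-c(1\wedge x^2)$. Since $\alpha$ is a product over the blocks, (b) follows.

Now fix a value $u^0$ of $u$, and put $t_k=2^{-k}t_0$. Choose $t_0$ so large that $t_0\ge2|\tilde v_b-\tilde v_b'|$ for all $b$ and all values $v,v'$ of $u$, and also
$$t_0^{-1}E\sum_bq_b(\tilde u_b-\tilde u_b^0)^2\le\gamma.$$
For $k\ge1$ let $u^k$ be a posterior draw at scale $t_k$, these draws being conditionally independent given $u$. Put
$$\Lambda_b=\sum_{k\ge0}t_k\Big(1\wedge\frac{(\tilde u_b-\tilde u_b^k)^2}{t_k^2}\Big).$$
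By (a) and (b),
$$\sum_{k\ge1}t_kI(t_k)\le8\pi\gamma,\qquad E\sum_bq_b\Lambda_b\le C\gamma.\tag{c}$$

Let $\tau_b\le\infty$ be the first $k\ge1$ with $|\tilde u_b^k-\tilde u_b^{k-1}|>t_k$. Define
$$\theta_b^k=\frac{\tilde u_b^k-\tilde u_b^{k-1}}{t_k}1_{[k<\tau_b]},\qquad\hat g=\tilde u^0+\sum_{k\ge1}t_k\theta^k,\qquad\hat r=\tilde u-\hat g.$$
Then $|\theta_b^k|\le1$, and we claim that
$$\sum_kt_k(\theta_b^k)^2\le6\Lambda_b,\qquad|\hat r_b|\le32\Lambda_b.\tag{d}$$
The first bound follows from $(x+y)^2\le2x^2+2y^2$. For the second, suppose $x=|\hat r_b|>0$. Since $x\le t_0/2$, there is a $j\ge1$ with $x/4<t_j\le x/2$.

If $j<\tau_b$, then $|\tilde u_b^j-\hat g_b|\le\sum_{k>j}t_k=t_j$. So $|\tilde u_b-\tilde u_b^j|\ge t_j$, and $\Lambda_b\ge t_j>x/4$.

If $k\equiv\tau_b\le j$, then one of $\tilde u_b^k$, $\tilde u_b^{k-1}$ is at distance more than $t_k/2$ from $\tilde u_b$. So $\Lambda_b\ge t_k/8>x/32$. This proves (d).

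For $x\in R^B$ and $a\in D_i$, let $(\Pi x)_a=\sum_{a'\in D_i}p_{a'}x_{(a,a')}$. Set $g=E(\Pi\hat g|u)$ and $r=E(\Pi\hat r|u)$. Then $g+r=\Pi\tilde u$ differs from $u$ by a constant on each block. The bound on $r$ follows from (c) and (d).

Finally, take any coupling of $u$ with $V$, and generate the $u^k$ independently of $V$ given $u$. As $\theta^k$ is a function of $u^1,\ldots,u^k$, conditional independence gives $I(V;\theta^k)\le\sum_{j=1}^kI(t_j)$. By (2), (1.6) and Jensen's inequality,
$$|E\langle\Pi\theta^k,V\rangle|\le K\Big\{\sum_{j=1}^kI(t_j)+E\sum_bq_b(\theta_b^k)^2\Big\}.$$
Multiply by $t_k$ and sum over $k$. Since (1.6) forces $EV=0$, (c) and (d) give $|E\langle g,V\rangle|\le CK\gamma$. □

The next lemma is a one-sided contraction principle. It takes the place of symmetrization, which would lose the asymmetry of $\xi-p$.

**Lemma 3.** For every simple $r$ in $R^D$,
$$\kappa(r^+,\xi)\le2\kappa(r,\xi-p)+2E\langle|r|,p\rangle.$$

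**Proof.** By (1), and since $\kappa(r,\xi)=\kappa(r,\xi-p)+E\langle r,p\rangle$, it suffices to prove
$$E\max_v\{m_v+\tfrac12\langle v^+,\xi\rangle-2\langle v^-,p\rangle\}\le E\max_v\{m_v+\langle v,\xi\rangle\}.\tag{a}$$
We may change one block at a time, conditioning on the others and absorbing them in $m_v$. So assume there is a single block, with chosen point $Y$.

Let $\hat v$ be a maximizer on the left of (a). Let $H$ be the event that $\hat v_Y>0$ and an independent fair coin shows heads. On $H$ put $Y'=Y$. Off $H$, draw $Y'$ afresh from the law of $Y$ given $H^c$, which is at most $2p$. Then $Y'$ has law $p$, and
$$E\hat v_{Y'}\ge\tfrac12E\hat v_Y^+-2E\langle\hat v^-,p\rangle.$$
Adding $Em_{\hat v}$ to both sides gives (a). □

**Lemma 4.** Let $S$ be a random transversal satisfying (1.7), and let $x\ge0$ be a simple random vector on the same probability space. Then
$$E\langle x,1_S\rangle\le34K\,\kappa(x,\xi).$$

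**Proof.** Let $L=\lceil16K\rceil$. Let $W$ be an array with $L$ slots for each block, filled independently according to $p$. We also write $W$ for the set of its entries.

Let $\mathcal Z$ be a finite family of nonzero vectors $z\ge0$, each supported by a transversal. Call $W$ *bad* if $\sum_{a\in W}z_a<\frac12\sum_az_a$ for all $z\in\mathcal Z$. We first prove
$$Pr(W\text{ is bad})\cdot Pr(S\supset\operatorname{supp}z\text{ for some }z\in\mathcal Z)\le1/3.\tag{a}$$

For bad $W$ and $z\in\mathcal Z$, consider
$$\varphi_{z,W}(y)=\sum_a(1_W(a)-\tfrac12)(z_a\wedge y),\qquad y\ge0.$$
This piecewise linear function vanishes at $0$ and is eventually negative. Let $y(z,W)$ be its last zero, and put
$$H(z,W)=\{a:z_a>y(z,W)\},\qquad T(z,W)=H(z,W)\setminus W.$$
The right derivative at the last zero is negative, so $|H(z,W)|<2|T(z,W)|$.

Let $\mathcal T(W)$ consist of the sets $T(z,W)$, $z\in\mathcal Z$, which are minimal under inclusion. Let it be empty if $W$ is not bad. Write $p^T=\prod_{a\in T}p_a$. By (1.7), the left side of (a) is at most
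$$\sum_{s\ge1}K^s\,E\sum_{T\in\mathcal T(W),\ |T|=s}p^T.\tag{b}$$

Fix $s$. Given $W$ and $T\in\mathcal T(W)$ of size $s$, choose a set $\sigma$ of slots, one in each block met by $T$. There are $L^s$ choices. Overwrite these slots with the elements of $T$, and call the resulting array $U$. Then the probability of $W$, times $p^T$, equals the probability of $U$ times that of the erased entries. The pair $(U,\sigma)$ determines $T$, and determines $W$ apart from the erased entries. Summing over those entries,
$$L^s\,E\sum_{T\in\mathcal T(W),\ |T|=s}p^T\le\max_U\#\{\sigma:(U,\sigma)\text{ arises in this way}\}.\tag{c}$$

Fix $U$ and one triple $(W',T',\sigma')$ producing it. Write $T'=T(z,W')$, $y'=y(z,W')$ and $H'=H(z,W')$. Since $z$ is supported by a transversal, the entries erased from $W'$ have $z$-weight zero. Hence $H'\subset U$ and $\varphi_{z,U}(y')=sy'$.

If $(W,T,\sigma)$ also produces $U$, then $W\supset U\setminus T$, so $\varphi_{z,W}(y')\ge0$. It follows that $y(z,W)\ge y'$, and
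$$T(z,W)\subset H'\setminus W\subset U\setminus W\subset T.$$
By minimality $T=T(z,W)\subset H'$. As $|H'|<2s$, there are at most $4^s$ choices of $T$. Each element of $T$ occurs just once in $U$, so $T$ determines $\sigma$. The right side of (c) is therefore at most $4^s$, and (b) is at most $\sum_{s\ge1}(4K/L)^s\le1/3$. This proves (a).

Now let $\mu=E\langle x,1_S\rangle$. We may assume $\mu>0$. Fix $0<\delta<\mu$ and numbers $m_v$. Take independent copies $(x^j,S^j)$, $j\le k$, on $k$ disjoint copies of $D$. The union of the $S^j$ again satisfies (1.7). Let $\mathcal Z$ consist of the values of $(x^j1_{S^j})_{j\le k}$ on the event
$$\sum_j\langle x^j,1_{S^j}\rangle\ge k(\mu-\delta),\qquad\sum_jm_{x^j}\ge k(Em_x-\delta).$$
This event has probability tending to one. By (a), for large $k$ the array is not bad with probability at least $1/2$.

The array consists of independent copies $\xi^{jl}$ of $\xi$, for $j\le k$ and $l\le L$. When it is not bad,
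$$\frac1k\sum_j\max_v\Big\{m_v+\sum_l\langle v,\xi^{jl}\rangle\Big\}\ge Em_x+\frac\mu2-2\delta.$$
The law of large numbers and convexity now give
$$E\max_v\{m_v+L\langle v,\xi\rangle\}\ge Em_x+\mu/2-2\delta.$$
Let $\delta\downarrow0$ and use (1) to obtain $\mu\le2L\kappa(x,\xi)$. □

**Proof of proposition 1.** Let $\Phi(y)=\max_v(m_v+\langle v,y\rangle)$ be a finite maximum, and let $u$ be the first maximizing $v$ at $y=V$. Take $\gamma>\kappa(u,\xi-p)$, and let $g,r$ be as in lemma 2.

The vector $\xi-p$ sums to zero on each block and satisfies (1.6) with $K=1$. Hence
$$\kappa(r,\xi-p)\le\kappa(u,\xi-p)+\kappa(-g,\xi-p)\le C\gamma.$$
Lemmas 3 and 4 then give $E\langle r^+,1_S\rangle\le CK\gamma$. Since $r$ is a function of $V$, (1.8) yields
$$E\langle u,V\rangle=E\langle g,V\rangle+E\langle r,V\rangle\le\kappa(g,V)+KE\langle|r|,p\rangle+2E\langle r^+,1_S\rangle\le CK\gamma.$$
Let $\gamma\downarrow\kappa(u,\xi-p)$, and couple $u$ optimally with $\xi$. Then
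$$E\Phi(V)=Em_u+E\langle u,V\rangle\le E\{m_u+CK\langle u,\xi-p\rangle\}\le E\Phi(CK(\xi-p)).\qquad\square$$

**Remarks:** The functional $\kappa$ goes back to Fernique. Splitting a process into a chaining part and a part without cancellation is the theme of Bednorz and Latała (2014), Bednorz and Martynek (2022) and Talagrand (2021). The stopping rule in lemma 2 comes from that theory.

Zadik (2026) bounded Gaussian suprema from below by an integrated estimation error. Liu and Zadik (2026) introduced the Cauchy channel to do this for Rademacher suprema, and lemma 1 should be regarded as a form of their result. Step (b) of lemma 2 is an information inequality of the type in Zhang (2006). Chaining with mutual information appears in Asadi, Abbe and Verdú (2018).

The minimal sets in lemma 4 are the idea of Park and Pham (2024), and the truncation level $y(z,W)$ is from Bednorz, Martynek and Meller (2022). Passing to independent copies to handle the offsets $m_v$ is in the spirit of Liu (2025) and van Handel (2025). What we have added is the random pairs in lemma 2, the one-sided lemma 3, and the overwriting argument in lemma 4. These permit arbitrary convex functions and an arbitrary independent sample as majorant.

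## 3. Negatively dependent multipliers

**Definition 2.** A random vector $X$ in $R^n$ is *negatively (orthant) dependent* if, for all $t\in R^n$,
$$Pr(X_i>t_i\ \forall i)\le\prod_iPr(X_i>t_i),\qquad Pr(X_i\le t_i\ \forall i)\le\prod_iPr(X_i\le t_i).$$

Integration over level sets shows that this is equivalent to
$$E\prod_i\varphi_i(X_i)\le\prod_iE\varphi_i(X_i)\tag{1}$$
for nonnegative $\varphi_i$ which are all nondecreasing or all nonincreasing. Let $X^*$ have independent coordinates with the same marginals as $X$.

**Theorem 3.** If $X$ is integrable and negatively dependent, then
$$X-EX\prec C(X^*-EX^*).$$

**Proof.** We may assume that each $X_i$ has median zero. It suffices to prove
$$X^+-EX^+\prec C(X^*-EX^*),\tag{a}$$
for we can then apply (a) to $-X$ and use convexity.

Choose quantiles $0=a_{i0}\le a_{i1}\le\cdots$ with
$$Pr(X_i>a_{ij})\le2^{-j-1}\le Pr(X_i\ge a_{ij}).$$
Define integers $J_i$, independently given $X$, as follows. If $X_i\le0$, let $J_i=0$. If $a_{i,j-1}<X_i\le a_{ij}$, let $J_i\in\{j-1,j\}$, with probabilities chosen so that $E(a_{iJ_i}|X)=X_i$.

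This rounding is stochastically monotone, so $J$ satisfies (1). Also $Pr(J_i\ge j)\le2^{-j}$. Let $P$ be the law with mass $3/4$ at $0$ and mass $2^{-j-2}$ at each $j\ge1$. We verify the hypotheses of theorem 2 for $J$, with $P_i=P$. First,
$$Pr(J_i=j_i,\ i\in I)\le\prod_{i\in I}Pr(J_i\ge j_i)\le\prod_{i\in I}4P\{j_i\},$$
which is (1.4).

For (1.5), let $|f_i|\le1$. Then $f_i-f_i(0)$ is the difference of its positive and negative variations. These are nondecreasing, nonnegative, and bounded by $T_i(j)=2\sum_{l=0}^j|f_i(j-l)|$. For $m\ge2$ we have $\sum_{l\ge0}2^{-l/m}\le2m$, so Minkowski's inequality gives
$$ET_i(J_i)^m\le\sum_j2^{-j}T_i(j)^m\le(4m)^m\sum_j2^{-j}|f_i(j)|^m\le4(4m)^mP(f_i^2).$$
Separate the two variations by Cauchy-Schwarz, and apply (1) to each. With $s=1/100$ we obtain
$$\begin{aligned}\log E\exp\Big\{s\sum_i(f_i(J_i)-Ef_i(J_i))\Big\}&\le\sum_iE\{e^{2sT_i(J_i)}-1-2sT_i(J_i)\}\\&\le4\sum_{m\ge2}(8es)^m\sum_iP(f_i^2)\le\sum_iP(f_i^2).\end{aligned}$$
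Thus theorem 2 applies with $K=100$. Together with Jensen's inequality it gives $X^+-EX^+\prec C(Y-EY)$, where $Y_i=a_{iJ_i^*}$ and the $J_i^*$ are iid $P$.

By the choice of quantiles, $Y_i\ge0$ is stochastically smaller than $X_i^+$. Convex order passes to vectors with independent coordinates, so (a) will follow from $Y_i-EY_i\prec10(X_i-EX_i)$. Dropping the index $i$, we must show that
$$E(\pm(Y-EY)-t)^+\le E(\pm10(X-EX)-t)^+,\qquad t\ge0.\tag{b}$$
Let $\sigma=E|X|$. Then $EY\le\sigma$, $|EX|\le\sigma$, and $E|X-EX|\ge\sigma$ because $0$ is a median.

If $t\le4\sigma$, the left side of (b) is at most $\sigma$, and the right side is at least $5\sigma-t\ge\sigma$. If $t>4\sigma$, the left side vanishes for the minus sign. For the plus sign it is at most $E(X-t)^+\le E(X-EX-t/2)^+$, which is at most the right side. □

Theorem 3 leads to a comparison of tails which needs neither moments nor centering.

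**Corollary 1.** Let $X$ be negatively dependent, and let $v_1,\ldots,v_n$ lie in a normed space. Then, for all $t>0$,
$$Pr\Big(\Big\|\sum_iX_iv_i\Big\|>Ct\Big)\le C\,Pr\Big(\Big\|\sum_iX_i^*v_i\Big\|>t\Big).$$

**Proof.** Let $\alpha$ be the probability on the right. We may assume $\alpha\le10^{-3}$ and $v_i\ne0$. Let $m_i$ be a median of $X_i$. Lévy's inequality for the largest symmetrized summand, followed by weak symmetrization, gives
$$\sum_iPr(|X_i-m_i|\,\|v_i\|>2t)\le16\alpha.$$
Clip $X_i$ and $X_i^*$ to the interval $m_i\pm2t/\|v_i\|$, and call the resulting sums $U$ and $U^*$. Clipping preserves negative dependence, and it alters each sum with probability at most $16\alpha$.

Let $T$ be the difference of two independent copies of $U^*$. Its summands are symmetric and bounded by $4t$, and $Pr(\|T\|>2t)\le\beta\equiv34\alpha$. Stopping when a partial sum first exceeds $s$ in norm, and using Lévy's inequality twice, gives
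$$Pr(\|T\|>s+6t)\le4\beta\,Pr(\|T\|>s).$$
Therefore
$$E(\|U^*-EU\|-2t)^+\le E(\|T\|-2t)^+\le12t\beta.$$
Since $Pr(\|U^*\|>t)\le17\alpha$, this forces $\|EU\|\le4t$. By theorem 3 and Markov's inequality it also gives $Pr(\|U-EU\|>3Ct)\le12\beta$. Undoing the clipping completes the proof. □

**Corollary 2.** Let $X$ be integrable and negatively dependent, and let $H_i$ be Hermitian $d\times d$ matrices. Suppose that $\|(X_i-EX_i)H_i\|\le b$ a.s., and put $\sigma^2=\|\sum_iE(X_i-EX_i)^2H_i^2\|$. Then, for $t>0$,
$$Pr\Big(\Big\|\sum_i(X_i-EX_i)H_i\Big\|\ge Ct\Big)\le2d\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

**Proof.** Tropp (2012), in the proof of his theorem 6.1, shows for independent summands and $s>0$ that
$$E\operatorname{tr}\exp\Big(\pm s\sum_i(X_i^*-EX_i^*)H_i\Big)\le d\exp\{\sigma^2(e^{sb}-1-sb)/b^2\}.$$
The trace exponential is convex. By theorem 3 the same bound holds with $(X-EX)/C$ in place of $X^*-EX^*$. Apply Markov's inequality and optimize in $s$. □

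**Remarks:** Definition 2 is weaker than negative association (Joag-Dev and Proschan (1983)), which is in turn weaker than the strong Rayleigh property (Borcea, Brändén and Liggett (2009)). Hoeffding (1963) compared sampling with and without replacement. Under negative association, Shao (2000) proved a comparison with constant one for convex functions of $\sum X_i$, and Christofides and Vaggelatou (2004) treated supermodular functions. For general convex functions the constant must be at least two: take $X=(\epsilon,-\epsilon)$ and $\Phi(x)=|x_1-x_2|$.

Matrix concentration for strongly Rayleigh and $\ell_\infty$-independent binary variables was developed by Kyng and Song (2018), Kaufman, Kyng and Soldà (2022), and Adamczak and Kavvadias (2025). We know of no earlier version of theorem 3 or its corollaries under negative association alone.

## 4. The empirical process and the bootstrap under sub-Poisson sampling

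Let $X_1,X_2,\ldots$ be iid $P$, with empirical measure $\mathbb P_n$ and empirical process $\mathbb X_n=\sqrt n(\mathbb P_n-P)$. Let $\mathcal F\subset L_2(P)$ be countable, with envelope $F$ and $\|P\|_{\mathcal F}<\infty$.

**Theorem 4.**

A. $\mathcal F$ is $P$-Donsker if and only if $n^{-1/2}(\eta_n-nP)$ is asymptotically tight in $l^\infty(\mathcal F)$ for every sequence of sub-Poisson processes $\eta_n$ with intensities $nP$.

B. Suppose that $\mathcal F$ is $P$-Donsker and $P(F^2)<\infty$. Let $(M_{ni})_{i\le n}$ be nonnegative integer weights whose law may depend on the data. Suppose that, given the data, they form a sub-Poisson process on $\{1,\ldots,n\}$ with unit intensity at each index. Then, for almost every data sequence, $n^{-1/2}\sum_i(M_{ni}-1)\delta_{X_i}$ is asymptotically tight in $l^\infty(\mathcal F)$.

Thus these processes converge weakly as soon as their finite dimensional distributions converge.

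**Proof.** An iid sample is sub-Poisson, which proves the "if" part of A. Suppose that $\mathcal F$ is Donsker, and put
$$\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ P(f-g)^2<\delta^2\}.$$
Then $\mathcal F$ is totally bounded in $L_2(P)$, and $\lim_{\delta\downarrow0}\limsup_nE\|\mathbb X_n\|_{\mathcal F_\delta}=0$; see Van der Vaart and Wellner (1996), corollary 2.3.12.

The sequence $E\|\sum_{i\le k}(\delta_{X_i}-P)\|_{\mathcal F_\delta}$ is nondecreasing and subadditive in $k$. Conditioning on the Poisson sample size therefore shows that the Kac process $\mathbb Z_n=n^{-1/2}(N-nP)$, where $N$ has intensity $nP$, satisfies
$$E\|\mathbb Z_n\|_{\mathcal F_\delta}\le2E\|\mathbb X_n\|_{\mathcal F_\delta}+\delta.$$
By theorem 1, $n^{-1/2}(\eta_n-nP)$ obeys the same bound up to the factor $C$, and its marginals have bounded variances. This proves A.

For B, let $\mathbb Z_n^\#=n^{-1/2}\sum_i(Y_i-1)\delta_{X_i}$ with $Y_i$ iid Poisson(1). Under the present hypotheses, theorem 2 of Klaassen and Wellner (1992) states that $\mathbb Z_n^\#$ converges weakly, for almost every data sequence, to a $P$-Brownian motion $\mathbb Z$ with uniformly continuous paths.

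By the Efron-Stein inequality, the conditional variance of $\|\mathbb Z_n^\#\|_{\mathcal F_\delta}$ is at most $4\mathbb P_n(F^2)$, which is a.s. bounded. Its conditional mean therefore converges to $E\|\mathbb Z\|_{\mathcal F_\delta}$, and this tends to zero with $\delta$. Now apply theorem 1 conditionally on the data. □

**Remarks:** Part A extends the tightness assertion in theorem 1 of Klaassen and Wellner (1992) from Poisson samples to sub-Poisson samples, with no entropy condition. Multinomial weights in B correspond to the theorem of Giné and Zinn (1990). Praestgaard and Wellner (1993) treat exchangeable weights independent of the data; B requires neither property. The limits depend on the sampling scheme, and theorem 4 does not identify them.
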